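# Hidden Markov Model Inference at the Cost of One Matrix Product

Claude

*Autonomous unpublished manuscript*

## Abstract

The forward–backward algorithm takes $\Theta(TN^2)$ time on a hidden Markov model with $N$ states and $T$ observations. In this work we introduce RELAY, a randomised algorithm that solves the same problems to high accuracy in essentially the time needed to multiply an $N\times N$ matrix by an $N\times T$ matrix. It returns the likelihood, all filtering and smoothing distributions, and posterior samples. Up to logarithmic factors, the cost per observation is at most $N^{1.38}$ once $T\ge N$. For any fixed $\eta>0$, it falls to $N^{1+\eta}$ once $T$ exceeds a suitable power of $N$.

The guarantee holds for every hidden Markov model when the observations are drawn from the model, with no mixing, sparsity or rank assumption. It also holds for every observation sequence when the transition probabilities are at least $\rho>0$, with polylogarithmic dependence on $1/\rho$. A reduction in the opposite direction shows that the exponent of the running time can be improved only by improving matrix multiplication.

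## 1 Introduction and Overview

Inference on a chain is one of the basic computations of machine learning. It underlies filtering, Baum–Welch training (Baum et al., 1970) and the gradients of conditional random fields (Lafferty et al., 2001). For a general transition matrix, the standard method still performs one matrix–vector product per observation.

Every one of these products uses the same matrix. If the $T$ vectors were known in advance, fast matrix multiplication would handle them at far less than $N^2$ each. However, each vector depends on the previous answer, and a chain need not forget its past. The question is whether this dependence makes inference harder than matrix multiplication.

We show that it does not, whenever the data come from the model or the transitions are positive. The resulting times are below, with logarithmic factors omitted. Here $\omega<2.372$ is the exponent of matrix multiplication.

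| Sequence length | Forward–backward | RELAY |
|---|---|---|
| $T\le N^{0.32}$ | $TN^2$ | $N^{2+\eta}$ |
| $T\ge N$ | $TN^2$ | $TN^{\omega-1+\eta}$ |
| $T\ge N^{k(\eta)}$ | $TN^2$ | $TN^{1+\eta}$ |

In the first and last rows the time is almost linear in the size of the input.

Section 2 sets up the problem, and Section 3 gives the algorithm and the main theorem. The proof is in Section 4 and the matching lower bound is in Section 5.

## 2 Inference in Hidden Markov Models

### 2.1 Problem Setup

We are given an initial vector $\pi\in[0,1]^N$, a transition matrix $P\in[0,1]^{N\times N}$ and non-negative emission vectors $d_1,\dots,d_T$. A path of length $t$ has weight
$$
w(x_1,\dots,x_t)=\pi(x_1)d_1(x_1)\prod_{r=2}^tP(x_{r-1},x_r)\,d_r(x_r).
$$
Let $Z_t$ be the total weight of these paths. We assume that $Z_T>0$.

The *posterior at horizon $t$* is $w/Z_t$. Its last marginal is the *filtering distribution* at time $t$. The marginals at horizon $T$ are the *smoothing distributions*.

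In a hidden Markov model (HMM), $\pi$ and the rows of $P$ sum to one, $d_t(i)$ is the density of observation $y_t$ in state $i$, and $Z_t$ is the likelihood of $y_1,\dots,y_t$. We do not require this normalisation, so linear-chain conditional random fields with a shared transition potential are covered as well.

### 2.2 Conditioning

Let $U_{s,t}$ be defined like $Z_t$, but using only the emissions $d_{s+1},\dots,d_t$ and the uniform initial distribution.

**Definition 1.** The *condition number* of an instance is
$$
\kappa=\max\Big\{1,\ \max_{1\le s<t\le T}\frac{Z_s\,U_{s,t}}{Z_t}\Big\}.
$$

It measures how much better the data could be explained by resetting the state once. Our running time is polynomial in $\log\kappa$, which is small in both cases of interest.

**Proposition 2.**

1. If every entry of $P$ is at least $\rho>0$, then $\kappa\le1/\rho$ for all emissions.
2. For every HMM and $\zeta\in(0,1)$, observations drawn from the model satisfy $\kappa\le T^2/\zeta$ with probability at least $1-\zeta$.

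*Proof.* Replacing the transition from time $s$ to $s+1$ by its lower bound gives $Z_t\ge N\rho Z_sU_{s,t}$. This proves the first claim.

For the second, $Z_sU_{s,t}$ and $Z_t$ are both probability densities for $(y_1,\dots,y_t)$, and the data have density $Z_t$. Their ratio therefore has expectation at most one. Apply Markov's inequality and a union bound over the pairs $(s,t)$. ∎

The second claim includes reducible and periodic chains, whose filters may never forget their initial state.

### 2.3 Matrix Multiplication

Let $\mathsf M(N,L)\ge N(N+L)$ be the time needed to multiply an $N\times N$ zero–one matrix by an $N\times L$ zero–one matrix over the integers. By splitting into bits, a product with $B$-bit entries reduces to $B^2$ such products.

Write $\omega(k)$ for the algebraic exponent of this product when $L=N^k$, so that $\omega=\omega(1)$ and $\mathsf M(N,N^k)=O(N^{\omega(k)+\eta})$ for every $\eta>0$. The shape $(N\times L)(L\times N)$ has the same exponent. We use three known bounds.

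- $\omega<2.372$ (Alman et al., 2025).
- $\omega(k)=2$ for $k\le0.32$ (Vassilevska Williams et al., 2024).
- $\omega(k)-k\to1$ as $k\to\infty$ (Lotti and Romani, 1983).

A recent preprint gives $\omega\le9/4$ (OpenAI, 2026). With that bound, our exponent $1.38$ becomes $1.25+\eta$.

### 2.4 Existing Methods

**Structured models.** Polynomial savings are available when the transitions have grid structure (Felzenszwalb et al., 2003), are mostly constant (Siddiqi and Moore, 2005), or have low rank (Chiu et al., 2021). If all emission vectors are equal, the Krylov method of Keller-Gehrig (1985) applies.

**Forgetting.** If the filter forgets quickly, the sequence can be cut into overlapping pieces that are processed separately (Gonzalez et al., 2009). The gain disappears when the forgetting time approaches $T$. A parallel scan (Hassan et al., 2021) needs no forgetting, but uses a full matrix–matrix product per observation.

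**General models.** Lifshits et al. (2009) exploit repeated substrings, which guarantees a logarithmic saving over a fixed alphabet. For the related problem of Viterbi decoding, Cairo et al. (2016) save a logarithmic factor. Backurs and Tzamos (2017) save $2^{\Omega(\sqrt{\log N})}$ when there are few distinct transition weights, and reduce shortest-path and clique problems to decoding.

We know of no published polynomial improvement on forward–backward in either setting of Proposition 2 at the accuracy considered here.

## 3 The RELAY Algorithm

The algorithm rests on one observation. A product of many substochastic matrices can be estimated from random paths just as accurately as a single one can. So if we cut the sequence into $b$ pieces, sampling error accumulates over $b$ steps, however long the pieces are. We remove that error by evaluating all pieces simultaneously at stored guesses, and we perform those evaluations recursively.

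### 3.1 Additional notation

The algorithm is given a bound $\bar\kappa\ge\kappa$, an accuracy $\varepsilon\in(0,1)$ and a failure probability $\zeta\in(0,1)$. Inputs are binary floating point numbers of at most $\ell_0$ bits, exponent included. Put
$$
\Lambda=\ell_0+\log_2\frac{2NT\bar\kappa}{\varepsilon\zeta}.
$$
There are two parameters: a block length $L\le T$, which is a power of two, and a constant recursion depth $h\ge1$. The notation $\tilde O$ hides a factor $C\Lambda^C$, where $C$ depends only on $h$. We write $\circ$ for the entrywise product and $\|\cdot\|$ for the maximum norm.

In Section 4.4 we reduce inference to the following problem.

> **Integer chain problem.** We are given $W\in\{1,\dots,R\}^{N\times N}$ and non-zero vectors $g_1,\dots,g_T\in\{0,\dots,R\}^N$, with $\log R=O(\Lambda)$. Put $A_t=W\operatorname{diag}(g_t)$ and $A_{t:s}=A_t\cdots A_{s+1}$. Approximate every entry of every vector $A_{t:0}\mathbf 1$ to small relative error.

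We write $u\approx_\sigma v$ if $e^{-\sigma}v\le u\le e^\sigma v$ entrywise. Non-negative matrices preserve this relation, and the errors add when it is chained.

The *spread* of a positive vector is its largest entry divided by its smallest. If $x$ is positive and $t>s$, then $A_{t:s}x$ has spread at most $R$, because it is a non-negative combination of the columns of $W$. We store such vectors as a power of two times a vector of $O(\Lambda)$-bit integers.

### 3.2 Method

**References.** Let $I=\{s+1,\dots,s'\}$ be an interval of length at most $L$. A *reference* for $I$ consists of stored vectors
$$
u_s=\mathbf 1,\qquad u_t\approx_{1/(4L)}A_{t:s}\mathbf 1\quad(t\in I).
$$
Given a reference, set $\theta=1-\frac1{2L}$ and define
$$
B_t=\theta\,\operatorname{diag}(u_t)^{-1}A_t\operatorname{diag}(u_{t-1}).\tag{1}
$$
We have $A_tu_{t-1}\le e^{1/(2L)}u_t$ and $\theta\le e^{-1/(2L)}$, so $B_t\mathbf 1\le\mathbf 1$. That is, $B_t$ is substochastic. The diagonal factors telescope, giving
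$$
A_{t:s}x=\theta^{-(t-s)}\,u_t\circ B_{t:s}x,\qquad\text{where }B_{t:s}=B_t\cdots B_{s+1}.\tag{2}
$$

**Sampled products.** A *partial map* is a zero–one matrix with at most one non-zero entry per row. Two partial maps can be multiplied in $O(N)$ operations, and the result is again a partial map.

Lemma 5 below shows how to draw partial maps $\hat B_t$, independently over $t$, with $\mathbb E\hat B_t=B_t$. By independence, their product over an interval is an unbiased estimate of the corresponding product of the $B_t$.

**Constants.** We use
$$
\tau=\frac{\varepsilon}{4T^2},\qquad\gamma=\frac{\tau}{64R},\qquad\zeta'=\frac{\zeta}{2T},\qquad b=\lceil L^{1/h}\rceil.
$$
Let $\varepsilon_0$ be the largest power of two that is at most $\gamma(6b)^{-h}$, and let
$$
K=\lceil\log_3(1/\varepsilon_0)\rceil,\qquad m=\Big\lceil32b^2\ln\frac{2NL(K+1)^h}{\zeta'}\Big\rceil.
$$
We write $[z]$ for $z$ with each entry clipped to $[0,1]$ and rounded down to a multiple of $\varepsilon_0$.

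> **Algorithm 1: PROPAGATE$(I,k,x)$**
>
> The input is an interval $I=\{s+1,\dots,s'\}$ of length at most $b^k$ and a vector $x\in[0,1]^N$. The output estimates $B_{t:s}x$ for every $t\in I$. The matrices $B_t$ stay fixed throughout the recursion.
>
> If $k=0$, return $[B_{s+1}x]$.
>
> Otherwise split $I$ into $q\le b$ consecutive non-empty intervals $I_1,\dots,I_q$, each of length at most $b^{k-1}$. Initialise a table with $\phi_0=x$ and $\phi_1=\dots=\phi_q=0$. Then make $K$ passes:
>
> 1. For all $r$ simultaneously, let $z_r$ be the last vector returned by PROPAGATE$(I_r,k-1,\phi_{r-1})$.
> 2. For all $r$, let $\hat F_r$ be the average of $m$ fresh sampled products over $I_r$.
> 3. Set $\phi'_0=x$. For $r=1,\dots,q$ in order, set
> $$\phi'_r=\big[\,z_r+\hat F_r(\phi'_{r-1}-\phi_{r-1})\,\big].$$
> Then replace the table $\phi$ by $\phi'$.
>
> Return the outputs of PROPAGATE$(I_r,k-1,\phi_{r-1})$ for $r=1,\dots,q$, again run simultaneously.

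**Restarting.** A reference lets us run the chain from a new starting vector. Let $v$ be a stored positive vector of spread at most $2R$, and let $\lambda$ be the smallest power of two with $\lambda\ge\|v\|$.

The procedure RESTART$(I,v)$ calls PROPAGATE$(I,h,v/\lambda)$ to obtain vectors $\hat x_t$. It returns $\lambda\theta^{-(t-s)}u_t\circ\hat x_t$ for $t\in I$, evaluated to relative error $\tau/4$.

The references are themselves built by restarting, on intervals of doubling length.

> **Algorithm 2: RELAY**
>
> Cut the time axis into blocks of length $L$, padding the last with $g_t=\mathbf 1$. Set $v=\mathbf 1$. For each block in turn:
>
> 1. Compute every $A_t\mathbf 1$ exactly. This gives references for all intervals of length one.
> 2. For $\ell=1,2,4,\dots,L/2$, merge the intervals of length $\ell$ in adjacent pairs, treating all pairs simultaneously. The left half keeps its vectors. The right half replaces its vectors by the output of RESTART, started from the last vector of the left half.
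> 3. Call RESTART on the whole block, starting from $v$, and output the result. Replace $v$ by the last vector produced.

We now state our main result. It is proved in Section 4.5.

**Theorem 3.** Fix $h\ge1$, and let $L\le T$ be a power of two. For every instance with $\kappa\le\bar\kappa$, the following can be computed with probability at least $1-\zeta$, in expected time
$$
\tilde O\Big(\frac TL\cdot L^{2/h}\cdot\mathsf M(N,L)\Big).
$$

1. Every $\log Z_t$, to additive error $\varepsilon$.
2. Every filtering and smoothing distribution, to total variation error $\varepsilon$.
3. A sampler whose law is within total variation $\varepsilon$ of the posterior over whole paths, and which takes time $\tilde O(TN)$ per path.

One further product of shape $(N\times L)(L\times N)$ per block, with $O(\Lambda)$-bit entries, gives all expected transition counts to additive error $\varepsilon$.

**Corollary 4.** For every $\eta>0$ there is a $k$ such that all of these outputs, including the counts, take expected time

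- $\tilde O(N^{2+\eta})$ if $T\le N^{0.32}$;
- $\tilde O(TN^{\omega-1+\eta})$ if $T\ge N$;
- $\tilde O(TN^{1+\eta})$ if $T\ge N^k$.

*Proof.* Choose $k\ge1$ with $\omega(k)-k<1+\eta/2$, and take $h\ge4k/\eta$. In the three cases, let $L$ be the largest power of two not exceeding $T$, $N$ and $N^k$ respectively. Then $L^{2/h}\le N^{\eta/2}$, and the bounds of Section 2.3 apply. ∎

### 3.3 Relation to Existing Methods

Step 3 of Algorithm 1 is the parareal correction of Lions et al. (2001), and multilevel versions of parareal are well known (Falgout et al., 2014). With a random $\hat F_r$, the step is a stored value plus a sampled correction. This form also appears in the sequential Monte Carlo method of Halton (1962), in SVRG (Johnson and Zhang, 2013) and in SAGA (Defazio, 2014). Iterative error reduction for products of stochastic matrices is used in space-bounded computation (Ahmadinejad et al., 2020).

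Equation 1 is a Doob transform. Such rescalings are refined iteratively in twisted particle filters (Guarniero et al., 2017) and in M-matrix solvers (Ahmadinejad et al., 2019). Those solvers take time at least linear in the number of edges, which is $TN^2$ here. Our sampler uses the witness isolation technique of Seidel (1995).

Our contribution is to combine these tools so that every use of the transition matrix is batched across time, and so that the number of batches does not depend on a mixing time.

## 4 RELAY Theory

Sections 4.1 to 4.3 solve the integer chain problem. Sections 4.4 and 4.5 transfer the result to the original model.

### 4.1 Sweeps

Consider disjoint intervals inside one block, each with its own reference. An *exact sweep* computes $B_tz_t$ for all $t$ in these intervals, given vectors $z_t\in[0,1]^N$ with $O(\Lambda)$ bits per entry. A *random sweep* draws partial maps $\hat B_t$, independently over $t$, with $\mathbb E\hat B_t=B_t$. Different rows of one $\hat B_t$ are allowed to be dependent.

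**Lemma 5.** Either kind of sweep takes expected time $\tilde O(\mathsf M(N,L))$.

*Proof.* For an exact sweep, multiply $W$ by the matrix with columns $g_t\circ u_{t-1}\circ z_t$, each scaled to integers. Then apply the remaining factors of Equation 1 entrywise.

For a random sweep, fix $t$, and let $v$ be $g_t\circ u_{t-1}$ scaled to integers. For every row $j$ we first draw an index $f(j)$ with
$$
\Pr[f(j)=i]=\frac{W_{ji}v(i)}{(Wv)(j)}.\tag{3}
$$
Write the binary expansions $W=\sum_p2^pW^{(p)}$ and $v=\sum_q2^qv^{(q)}$, and let
$$
S_j^{pq}=\{i:\ W^{(p)}_{ji}=v^{(q)}(i)=1\}.
$$
The sizes of these sets are the entries of $W^{(p)}v^{(q)}$. Row $j$ picks $(p,q)$ with probability $2^{p+q}|S_j^{pq}|/(Wv)(j)$. A uniform element of the chosen set $S$ then has law (3).

To find such an element, draw a list of independent random subsets $C\subseteq\{1,\dots,N\}$, shared by all rows. For each $c=0,\dots,\lceil\log_2N\rceil$, the list has $\lceil8\ln N\rceil$ subsets that contain each index independently with probability $2^{-c-1}$. For every $p$, $q$ and $C$, compute
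$$
W^{(p)}(v^{(q)}\circ\mathbf 1_C)\qquad\text{and}\qquad W^{(p)}(v^{(q)}\circ\mathbf 1_C\circ\iota),\quad\text{where }\iota(i)=i.
$$
Entry $j$ of the first product is $|S_j^{pq}\cap C|$. When it equals one, entry $j$ of the second product is the unique element of that intersection.

Row $j$ takes this element from the first $C$ with $|S\cap C|=1$. If there is no such $C$, it scans $S$ and picks uniformly. The procedure is invariant under permutations of $S$, so its output is exactly uniform.

For the value of $c$ with $2^{c-1}<|S|\le2^c$, each subset isolates an element with probability
$$
|S|\,2^{-c-1}(1-2^{-c-1})^{|S|-1}\ge\tfrac14\cdot\tfrac12.
$$
A scan, which costs $O(N)$, is therefore needed with probability at most $1/N$.

Finally, row $j$ of $\hat B_t$ has a one in column $f(j)$ with probability $(B_t\mathbf 1)(j)$, and is zero otherwise. These row sums come from one exact sweep. Row $j$ of $B_t$ is proportional to (3), so $\mathbb E\hat B_t=B_t$.

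We use independent randomness for each $t$. Each $t$ needs $\tilde O(1)$ products with the fixed matrices $W^{(p)}$, and stacking them over $t$ gives $\tilde O(1)$ matrix products. The remaining work is $\tilde O(NL)$ in expectation. ∎

### 4.2 Convergence of the table

**Lemma 6.** Run PROPAGATE$(I,h,x)$ simultaneously on disjoint intervals of one block, each with its own reference and input. With probability at least $1-\zeta'$, every output is within $\gamma$ of $B_{t:s}x$ in the maximum norm. The total expected time is $\tilde O(L^{2/h}\mathsf M(N,L))$.

*Proof.* We bound the running time first. All calls at level $k$ have the same control flow, so calls on disjoint intervals can run in lockstep. There are $(K+1)^{h-k}$ lockstep rounds at level $k$.

A round at level zero is one exact sweep. A round at a higher level makes $K$ passes. Outside its recursive calls, a pass uses $m$ random sweeps and $\tilde O(mNL)$ other work. The total number of passes is
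$$
\sum_{k=1}^hK(K+1)^{h-k}<(K+1)^h.
$$
Since $K=O(\Lambda)$ and $m=\tilde O(L^{2/h})$, Lemma 5 gives the stated time.

Next we bound the sampling error. Consider one update in Step 3. Let $F_r$ be the exact product of the $B_t$ over $I_r$, and put $\delta=\phi'_{r-1}-\phi_{r-1}$.

The samples defining $\hat F_r$ are independent of $\delta$. Given $\delta$, each entry of $\hat F_r\delta$ is an average of $m$ independent variables in $[-\|\delta\|,\|\delta\|]$, and its mean is the corresponding entry of $F_r\delta$. By Hoeffding's inequality,
$$
\|(\hat F_r-F_r)\delta\|\le\frac{\|\delta\|}{4b}\tag{4}
$$
fails with probability at most $2Ne^{-m/(32b^2)}$. Each lockstep pass contains at most $L$ updates. By the choice of $m$, inequality (4) holds for all updates with probability at least $1-\zeta'$. We work on this event from now on.

We show by induction that calls at level $k$ have error at most $\varepsilon_k=(6b)^k\varepsilon_0$. At level zero the only error is rounding.

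For $k\ge1$, let $x_0=x$ and $x_r=F_rx_{r-1}$ be the exact values at the boundaries. They lie in $[0,1]^N$. Let
$$
E=\max_r\|\phi_r-x_r\|,\qquad E'=\max_r\|\phi'_r-x_r\|
$$
be the errors of the table before and after a pass. Since $F_r\phi_{r-1}+F_r\delta=F_r\phi'_{r-1}$, we have the identity
$$
z_r+\hat F_r\delta-x_r=(z_r-F_r\phi_{r-1})+(\hat F_r-F_r)\delta+F_r(\phi'_{r-1}-x_{r-1}).
$$
The three terms are bounded as follows.

- The first has norm at most $\varepsilon_{k-1}$, by induction.
- The second has norm at most $(E+E')/(4b)$, by (4).
- The third has norm at most $\|\phi'_{r-1}-x_{r-1}\|$, because $F_r$ is substochastic.

Clipping cannot increase the error, and rounding adds at most $\varepsilon_0\le\varepsilon_{k-1}$. Starting from $\phi'_0=x_0$ and summing over at most $b$ updates gives
$$
E'\le2b\,\varepsilon_{k-1}+\tfrac14(E+E'),\qquad\text{so}\qquad E'\le\tfrac13E+\tfrac83b\,\varepsilon_{k-1}.
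$$
Initially $E\le1$. After $K$ passes we therefore have $E\le\varepsilon_0+4b\varepsilon_{k-1}$.

The final recursive calls start from vectors with this error. Substochastic matrices do not amplify it, and the calls add at most $\varepsilon_{k-1}$. The total is at most $6b\varepsilon_{k-1}=\varepsilon_k$, which completes the induction. Finally, $\varepsilon_h\le\gamma$. ∎

### 4.3 From additive to relative error

**Lemma 7.** Suppose that $I$ has a reference and that $v$ has spread at most $2R$. On the success event of Lemma 6, the outputs $\hat v_t$ of RESTART$(I,v)$ satisfy $\hat v_t\approx_\tau A_{t:s}v$.

*Proof.* The vector $x=v/\lambda$ has entries in $[1/(4R),1]$. Bernoulli's inequality gives $\theta^L\ge1/2$. By Equation 2, entrywise,
$$
B_{t:s}x=\theta^{t-s}\,\frac{A_{t:s}x}{u_t}\ \ge\ \frac12\cdot\frac1{4R}\cdot\frac{A_{t:s}\mathbf 1}{u_t}\ \ge\ \frac1{16R}.
$$
An additive error of $\gamma$ is therefore a relative error of at most $\tau/4$. The final evaluation contributes a second relative error of $\tau/4$, and $(1\pm\tau/4)^2$ lies in $[e^{-\tau},e^\tau]$. ∎

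**Lemma 8.** With probability at least $1-\zeta$, Algorithm 2 outputs vectors $\hat a_t\approx_\varepsilon A_{t:0}\mathbf 1$ for all $t\le T$. Its expected time is the bound of Theorem 3.

*Proof.* There are $\lceil T/L\rceil(1+\log_2L)\le2T$ simultaneous rounds of RESTART. Lemma 6 gives the running time, and a union bound shows that all rounds succeed with probability at least $1-\zeta$. (If an earlier failure leaves a call undefined, the algorithm stops.) We assume from now on that all rounds succeed.

We claim that after $j$ rounds of merging, each interval starting at $s+1$ holds vectors $u_t\approx_{j\tau}A_{t:s}\mathbf 1$. This is true for $j=0$.

Suppose that it holds for some $j\le\log_2L$. Then $j\tau\le1/(4L)$, so these vectors form a reference, and their spread is at most $Re^{2j\tau}\le2R$. Lemma 7 therefore applies to the next merge. If the left half ends at time $c$, the new vectors on the right half satisfy
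$$
u_t\approx_\tau A_{t:c}u_c\approx_{j\tau}A_{t:c}A_{c:s}\mathbf 1=A_{t:s}\mathbf 1.
$$
This proves the claim, so Step 2 ends with a reference for the whole block.

In the same way, Step 3 adds $\tau$ to the error of the incoming vector $v$. There are at most $T$ blocks, so this error never exceeds $T\tau\le\varepsilon/4$. In particular $v$ always has spread at most $2R$, as Lemma 7 requires. ∎

### 4.4 Rounding the model

**Lemma 9.** In time $\tilde O(N^2+NT)$ we can construct an integer chain with the following property. After multiplication by a known constant for each horizon $t$, its path weights
$$
g_1(x_1)\prod_{r=2}^tW(x_r,x_{r-1})\,g_r(x_r)
$$
are at least $w(x_1,\dots,x_t)$, and their sum is at most $e^{\varepsilon/2}Z_t$. In particular, its posterior at every horizon is within total variation $\varepsilon/2$ of the true posterior.

*Proof.* We make three changes, each of which can only increase the path weights.

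First, add $\rho=\varepsilon/(4NT\bar\kappa)$ to every entry of $P$, and let $Z'_t$ be the new totals. Expand the product of transitions, and group the terms by the last transition at which $\rho$ is used. This gives
$$
Z'_t=Z_t+N\rho\sum_{s=1}^{t-1}Z'_s\,U_{s,t}.
$$
By Definition 1, the ratios $r_t=Z'_t/Z_t$ satisfy $r_t\le1+N\rho\bar\kappa\sum_{s<t}r_s$. By induction,
$$
r_t\le(1+N\rho\bar\kappa)^{t-1}\le e^{\varepsilon/4}.
$$

Second, let $\xi$ be the largest power of two that is at most $\varepsilon\rho^2/(20NT)$, and round the transitions up to multiples of $\xi$. They now lie in $[\rho,2]$, and each has grown by a factor of at most $1+\xi/\rho$.

Third, absorb $\pi$ into $d_1$, and scale each $d_s$ to have largest entry one, recording the constants. Round these vectors up to multiples of $\xi$, one at a time.

To bound the effect, note that as a function of $d_s$, the total at a horizon $t\ge s$ has the form $\sum_ic(i)d_s(i)$. The vector $c$ is the entrywise product of a forward and a backward message. Each message is either $\mathbf 1$ or a non-negative combination of rows or columns of the transition matrix. Hence $c$ has spread at most $4/\rho^2$. Since some entry of $d_s$ equals one, rounding $d_s$ increases the total by a factor of at most $1+4N\xi/\rho^2$.

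The last two changes together contribute a factor of at most $\exp(5NT\xi/\rho^2)\le e^{\varepsilon/4}$. Dividing by $\xi$ and transposing the transition matrix gives $W$ and the $g_t$, with $R=2/\xi$.

The new posterior is pointwise at least $e^{-\varepsilon/2}$ times the old one, which gives the total variation bound. ∎

### 4.5 Main result

*Proof of Theorem 3.* Put $\varepsilon'=\varepsilon/(20T)$, and apply Lemma 9 with accuracy $\varepsilon'$. The forward and backward messages of the integer chain are
$$
\alpha_t=g_t\circ A_{t-1:0}\mathbf 1,\qquad\beta_T=\mathbf 1,\qquad\beta_{t-1}=W^{\top}(g_t\circ\beta_t).
$$
The backward recursion is itself an integer chain, with matrix $W^\top$ and time reversed. We apply Lemma 8 to both chains, with accuracy $\varepsilon'$ and failure probability $\zeta/2$. This changes $\Lambda$ by only a constant factor, and gives every $\alpha_t$ and $\beta_t$ entrywise within $e^{\pm\varepsilon'}$.

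*Likelihoods and marginals.* The total weight of the integer chain at horizon $t$ is $\|\alpha_t\|_1$. Its filtering and smoothing distributions are proportional to $\alpha_t$ and $\alpha_t\circ\beta_t$. All of these are obtained within $e^{\pm4\varepsilon'}$. Together with Lemma 9, this proves claims 1 and 2.

*Paths.* Draw $x_T$ proportionally to $\alpha_T$. Then, for decreasing $t$, draw $x_t=i$ proportionally to $W(x_{t+1},i)\alpha_t(i)$. Each step costs $\tilde O(N)$. With exact messages this samples the posterior of the integer chain. With our messages, the probability of each path changes by a factor within $e^{\pm2T\varepsilon'}$. This proves claim 3.

*Counts.* Put
$$
p_t=\frac{\alpha_t}{\|\alpha_t\|_1},\qquad q_t=\frac{\|\alpha_t\|_1}{\|\alpha_T\|_1}\,g_{t+1}\circ\beta_{t+1}.
$$
In the integer chain, the transition $i\to j$ at time $t$ has posterior probability $W_{ji}p_t(i)q_t(j)$. These probabilities sum to one and $W\ge1$, so $\|q_t\|_1\le1$. The matrix of expected counts is $W^\top\circ\sum_{t<T}p_tq_t^\top$.

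Round our estimates of $p_t$ and $q_t$ to absolute error $\varepsilon'/R$, and compute the sum with one matrix product per block. In each count, the change of model contributes an error of at most $T\varepsilon'/2$. The message errors contribute at most $4T\varepsilon'$, and so does the rounding. The total is below $\varepsilon$. ∎

## 5 Lower Complexity Bounds

In this section we show that filtering is at least as hard as matrix multiplication, even when the observations are drawn from the model.

**Theorem 10.** Suppose that an algorithm takes any HMM with $N$ states, together with $T$ observations drawn from it, and runs in time $\mathsf F(N,T)$. Suppose that with probability at least $2/3$ it returns every filtering distribution to total variation error $N^{-2}$.

Then for powers of two $n$ and $\ell$, the integer product of zero–one matrices $G$ of size $\ell\times n$ and $H$ of size $n\times n$ can be computed, with probability at least $0.56$, in time
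$$
\mathsf F\big(2n+1,\ 2\lceil2\ell\ln(10\ell)\rceil\big)+(n^2+n\ell)\operatorname{polylog}(n\ell).
$$

*Proof.* Use the states $1,\dots,n$, the states $1',\dots,n'$, and one extra state $\star$. The chain starts uniformly on $\{1,\dots,n\}$ and behaves as follows.

- State $i$ emits the symbol $k\in\{1,\dots,\ell\}$ with probability $(1+G_{ki})/(2\ell)$, and otherwise emits a blank.
- State $i$ moves to $j'$ with probability $H_{ij}/n$, and otherwise moves to $\star$.
- Every other state emits a blank and moves uniformly to $\{1,\dots,n\}$.

Simulate $T=2\lceil2\ell\ln(10\ell)\rceil$ observations. Those at odd times are independent, and each symbol has probability at least $1/(2\ell)$. So all $\ell$ symbols appear with probability at least $9/10$.

At an odd time the state is uniform given the past, and the observation that follows carries no information. Hence, if $y_t=k$,
$$
\Pr[X_{t+1}=j'\mid y_1,\dots,y_{t+1}]=\frac{\sum_iH_{ij}+(GH)_{kj}}{n\sum_i(1+G_{ki})}.
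$$
The denominator is known and is at most $2n^2$. The error is at most $N^{-2}<1/(4n^2)$, so rounding recovers the integer numerator. Subtracting the column sum of $H$ gives $(GH)_{kj}$. The probability of success is at least $2/3-1/10$. ∎

Repetition makes the failure probability as small as we wish, and transposing gives the shape in the definition of $\mathsf M$. In the other direction, we can apply Proposition 2 and Theorem 3 with $L>T/2$ and $h$ large. So whenever $T$ is a fixed power of $N$, filtering to inverse polynomial accuracy has the same time exponent as multiplying an $N\times N$ matrix by an $N\times T$ matrix.

## 6 Conclusion and Discussion

### 6.1 Summary of contributions

We have determined the time exponent of high accuracy inference in an arbitrary HMM on its own data: it is the exponent of rectangular matrix multiplication. The upper bound extends to arbitrary data when the transitions are positive, and it covers a Baum–Welch E-step as well as posterior sampling. On long sequences, the cost per observation falls from quadratic to almost linear in the number of states.

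### 6.2 Open problems

Our bound gives no improvement when $\kappa$ is exponentially large, which can happen if the model has forbidden transitions and the data are adversarial. That case contains the acceptance problem for non-deterministic automata (Bringmann et al., 2024). We also make no claim about exact Viterbi decoding.

RELAY reads a whole block before reporting its filters, so it is not an online method. Its constants are large, and our results are asymptotic. It would be useful to replace the factor $L^{2/h}$ by a polylogarithmic one.
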